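\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathcal{N}}
\newcommand{\leqct}{\leq_{\rm ct}}
\newcommand{\eqct}{=_{\rm ct}}
\newcommand{\supct}{>_{\rm ct}}
\newcommand{\Kj}{K^{A^{(\alpha)}}}
\newcommand{\Kmax}{K^{A^{(\alpha)}}_{\max}}
\newcommand{\Kmin}{K^{A^{(\alpha)}}_{\min}}
\newcommand{\Kr}{K^A_\rho}
\newcommand{\Max}{\mathit{Max}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\rs}{\mathord{\upharpoonright}}
\newcommand{\pt}[1]{\par\smallskip\noindent{\bf #1.}\ }

\begin{document}
\title{Symmetry of information characterizes the jumps\\
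among Borel semantics of integers, on a cone.\\
Consequences for the $Min/Max$ hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\footnotesize\tableofcontents}

\begin{abstract}\noindent
A semantics of integers is a partial Borel map $\rho$ from $\N^\N$ onto
$\N$. Its Kolmogorov complexity $\Kr(x)$ is the least length of a program
which, with oracle $A$, prints a $\rho$-name of $x$. All our results hold
on a Turing cone of oracles.

We prove that $\Kr$ satisfies symmetry of information if and only if it
equals, up to a constant, plain complexity relative to the $\alpha$-th jump
of $A$, for some countable ordinal $\alpha$. A very weak triangle inequality
already forces this conclusion.

We then show that a semantics which improves on the $\alpha$-th jump by more
than an arbitrarily slow term simulates $K_{\max}$ or $K_{\min}$ at that
level, up to an increasing recoding and an error $O(\log\log x)$.
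Finally, suppose that integers are represented by isomorphism types of
countable structures and that nondecreasing recursive maps do not increase
complexity. Then the complexity is $K_{\max}$, $K_{\min}$ or $K$ relative to
an iterated jump, up to a constant in the first two cases and up to an
arbitrarily slow term in the third.
\end{abstract}

\section{Introduction}

\subsection{Semantics of integers}

\begin{notation}
We write $f\leqct g$ if $f\leq g+c$ for some constant $c$, and $f\eqct g$ if
also $g\leqct f$. We write $g\supct f$ if $f\leqct g$ but not $f\eqct g$.
An {\em order function} is a total nondecreasing unbounded map $\N\to\N$.
A property of oracles holds {\em on a cone} if, for some $A_0$, it holds for
all $A\geq_T A_0$. It holds {\em cofinally} if every cone contains an oracle
which satisfies it. Constants may depend on the oracle.
\end{notation}

There are many ways in which an infinite computation can describe an integer.
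Taking the largest or the smallest integer printed gives the variants
$K_{\max}$ and $K_{\min}$ of plain Kolmogorov complexity $K$
(cf.\ \cite{poset}, and \cite{bfnp} for a prefix version of $K_{\max}$).
Together with the jumps they form the $Min/Max$ hierarchy
$$K\supct\begin{array}{c}K_{\min}\\K_{\max}\end{array}
\supct K^{\emptyset'}\supct
\begin{array}{c}K^{\emptyset'}_{\min}\\K^{\emptyset'}_{\max}\end{array}
\supct K^{\emptyset''}\supct\cdots$$
Ferbus-Zanda and Grigorieff \cite{source} study how large the gaps in this
hierarchy are, treating the oracle as a second order argument. In \cite{rep}
they compute the complexities attached to three classical semantics of
integers: Church iterators, cardinals of sets and indexes of equivalence
relations. These turn out to be $K$, $K_{\max}$ and $K^{\emptyset'}_{\max}$.

Why should unrelated semantics land in this one hierarchy? We address the
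question by considering all Borel semantics at once. A {\em semantics} is a
partial Borel map $\rho$ from $\N^\N$ onto $\N$, and $\Kr(x\,|\,y)$ is the
least length of a program which, with input $y$ and oracle $A$, prints some
$u$ such that $\rho(u)=x$ (cf.\ \S\ref{s:sem}). No effectivity is assumed.
A semantics can have an arbitrary oracle $B$ built in, so that its complexity
is $K^{A\oplus B}$. For this reason the classification has to be made on a
cone, and we claim nothing about the empty oracle.

In \S\ref{s:red} we show that, on a cone, $\leqct$ between such complexities
amounts to continuous reducibility with finite advice. When it fails, no
recursive function of one complexity bounds the other. Thus gaps as large as
those of \cite{source} occur whenever there is any gap at all.

\subsection{Symmetry of information and the jumps}

The Kolmogorov--Levin theorem \cite{zl} says that, up to a logarithmic term,
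$$K(x)+K(y\,|\,x)=K(y)+K(x\,|\,y).$$
It holds relative to every oracle, hence for every iterated jump
$A^{(\alpha)}$. Our main result, Thm.\ref{t:main}, is the converse:

\medskip\noindent
{\em If the complexity of a Borel semantics satisfies symmetry of information
on a cone, then there is a countable ordinal $\alpha$ such that, on a cone,
$\Kr\eqct\Kj$. It is even enough that $\Kr(y)$ be bounded by some recursive
function of $\Kr(x)+\Kr(y\,|\,x)$.}

\medskip\noindent
So a hypothesis with an arbitrary recursive loss determines the complexity up
to a constant.

Shen's axioms for plain complexity (cf.\ \cite[\S10]{shen} and \cite{tav})
include upper semicomputability, which fixes the computational power in
advance. Here the computational power is part of the conclusion. In this
respect the theorem resembles the results of Steel and Slaman--Steel
\cite{steel,ss} on the uniform Martin conjecture, and their many-one version
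by Kihara and Montalb\'an \cite{km}. Those results classify operators on
degrees, whereas $\Kr$ is not assumed to be of the form $K^B$ for any $B$.

The proof is in \S\ref{s:main}. The hypothesis says that two successive uses
of $\rho$ can be replaced by one, at the price of finitely many bits of
advice. Without advice, such a closure property can be iterated (Westrick
\cite{westrick}). With advice, the cost accumulates. We get around this in two
steps. A diagonal argument, akin to the nonspeedup theorem of \cite{bggo},
removes the advice. A list decoding argument, in the spirit of Goldreich and
Levin \cite{gl}, shows that a semantics which goes beyond a jump can answer any
finite number of questions to the next one.

\subsection{The place of $Max$ and $Min$}

In \S\ref{s:basis} we prove a basis theorem. For every Borel semantics and
every $\alpha$, on a cone, either $\Kr$ is at least $\Kj$ up to an arbitrarily
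slow term, or $\rho$ simulates $\Kmax$ or $\Kmin$ along an increasing sequence
of integers, with error $O(\log\log x)$.

In \S\ref{s:struct} we turn to semantics in the spirit of \cite{rep}, where an
integer is an isomorphism type of countable structures. We assume that
nondecreasing recursive maps do not increase complexity. Then, on a cone,
$\Kr$ belongs to the $Min/Max$ hierarchy extended to countable ordinals. This
is exact up to a constant for $K_{\max}$ and $K_{\min}$. For $K$ there is an
arbitrarily slow error term, which cannot be removed.

\section{Borel semantics and their complexities}\label{s:sem}

\subsection{Notations}

\begin{notation}\label{n:pad}
{\bf 1.} Let $\B=\N^\N$. We identify $\N\times\B$ and countable powers of $\B$
with $\B$, and tuples of integers with integers, by recursive bijections.
\pt{2} The letters $\alpha,\beta,\gamma$ denote countable ordinals. A set is
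{\em $\alpha$-open} if it is $\mathbf{\Sigma}^0_{1+\alpha}$. We fix a real
coding $\alpha$, and $u^{(\alpha)}$ is obtained by iterating the jump along
this code, starting from the join of $u$ and the code.
\pt{3} For $w\in\B$, let $w^-$ be the finite or infinite sequence obtained by
deleting the zeros of $w$ and subtracting $1$ from the other entries.
A continuous map $F$ from a subset of $\B$ to $\B$ is computed by a machine
with a suitable oracle. Printing $0$ while this machine is silent gives a total
continuous map $\widetilde F$ such that $\widetilde F(u)^-=F(u)$ on $\dom F$
and $\widetilde F(u)(t)$ depends only on $u\rs t$.
\end{notation}

\subsection{Some classical results from descriptive set theory}

Besides Borel determinacy \cite{martin}, we need the following facts. For
Point 1 see \cite[\S2]{dght}; for the others see \cite[\S22]{kechris}.

\begin{proposition}\label{p:classic}
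Let $X$ be $\B$ or $2^\N$.
\pt{1} Sets $O_n\subseteq X$, $n\in\N$, are all $\alpha$-open if and only if
there are $e$ and $Z$ such that
$O_n=\{u:n\in W_e^{(u\oplus Z)^{(\alpha)}}\}$ for all $n$.
\pt{2} (Kuratowski) Any countable family of $\alpha$-open sets is contained in
a Polish topology which refines the usual one and consists of $\alpha$-open
sets.
\pt{3} If $\mu$ is a Borel probability on a Polish space $\Omega$ and
$O\subseteq X\times\Omega$ is $\alpha$-open, then
$\{u:\mu\{\pi:(u,\pi)\in O\}>r\}$ is $\alpha$-open for every real $r$.
\pt{4} (Hausdorff, Kuratowski) If $g:X\to\N$ is total and has
$(\gamma+1)$-open fibres, then $X$ is covered by a countable well-ordered
sequence of $\gamma$-open sets $O_\xi$ such that $g$ is constant on each
$O_\xi\setminus\bigcup_{\eta<\xi}O_\eta$.
\end{proposition}

Let us recall why Point 4 holds in this form. By Point 2 there is a Polish
topology of $\gamma$-open sets in which the fibres of $g$ are $F_\sigma$. By
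Baire's theorem, $g$ is constant on a nonempty relatively open part of any
nonempty closed set. Removing such parts one after another exhausts $X$ in
countably many steps.

\subsection{The complexity of a semantics}

\begin{definition}
{\bf 1.} A {\em Borel function} is a partial map $\sigma:\B\to\N$ whose fibres
$\sigma^{-1}(n)$ are Borel. A point of $\sigma^{-1}(n)$ is a {\em name} of $n$.
A {\em semantics} is a Borel function which is onto. We set
$\widehat\sigma(w)=\sigma(w^-)$; this is undefined if $w^-$ is finite.
\pt{2} Let $(\Phi_e)$ enumerate the oracle machines which take a binary word
$p$ and an integer $y$, and print a finite or infinite sequence of integers.
Put $U^A(0^e1p,y)=\Phi^A_e(p,y)$ and
$$K^A_\sigma(x\,|\,y)=\min\{|p|:\sigma(U^A(p,y))=x\},\qquad
K^A_\sigma(x)=K^A_\sigma(x\,|\,0),$$
with $\min\emptyset=\infty$.
\end{definition}

As usual, replacing $U$ by any other machine can lower the complexity by at
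most a constant. If $\rho$ is a semantics, then $\Kr$ is finite on a cone,
since $A$ may be taken to compute a name of every integer.

\begin{definition}
For $w=(e,u)$, let $S_\alpha(w)=W_e^{u^{(\alpha)}}$. Let $J_\alpha(w)$ be the
first element enumerated in $S_\alpha(w)$. Let $\Max_\alpha(w)$ and
$\Min_\alpha(w)$ be its largest and least elements, when they exist. Let
$C_\alpha(w)$ be $1$ if $S_\alpha(w)\neq\emptyset$, and $0$ otherwise.
\end{definition}

The fibres of $J_\alpha$ are $\alpha$-open. If $A$ computes the code of
$\alpha$, then an $A$-index of $u$ effectively gives an $A^{(\alpha)}$-index of
$u^{(\alpha)}$. Conversely, $(e,A)$ is an $A$-recursive name for each $e$.
Hence, on a cone,
\begin{equation}\label{e:hier}
K^A_{J_\alpha}\eqct\Kj,\qquad K^A_{\Max_\alpha}\eqct\Kmax,\qquad
K^A_{\Min_\alpha}\eqct\Kmin,
\end{equation}
and the same holds for the conditional versions.

\section{The $\leqct$ ordering and reductions with finite advice}\label{s:red}

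\subsection{Reductions and escapes}

\begin{definition}
Let $\sigma,\rho$ be Borel functions and $L\geq1$.
\pt{1} We write $\sigma\leq_L\rho$ if there are partial continuous maps
$F_1,\dots,F_L$ such that, for every $u\in\dom\sigma$, we have
$\rho(F_i(u))=\sigma(u)$ for some $i$. We write $\sigma\preceq\rho$ if
$\sigma\leq_L\rho$ for some $L$.
\pt{2} We say that $\sigma$ {\em escapes $L$ copies of} $\rho$ if there is a
total continuous $E:\B^L\to\dom\sigma$ such that
$$\sigma(E(w_1,\dots,w_L))\neq\widehat\rho(w_i)
\qquad\text{for all $w_1,\dots,w_L$ and all $i$.}$$
An undefined value counts as different from every integer.
\end{definition}

Advice of this kind is familiar in computable analysis, cf.\ \cite{ziegler}.
Clearly $\sigma\leq_L\tau\leq_M\rho$ implies $\sigma\leq_{LM}\rho$. The next
statement follows at once from Point 1 of Prop.\ref{p:classic}.

\begin{proposition}\label{p:post}
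Let the sets $O_n$ be $\alpha$-open and let $S(u)=\{n:u\in O_n\}$.
\pt{1} There is a total continuous $F$ with $S_\alpha(F(u))=S(u)$. Thus
$\max S\leq_1\Max_\alpha$ and $\min S\leq_1\Min_\alpha$. The function
$s=J_\alpha\circ F$ is a {\em selector}: it has $\alpha$-open fibres, its
domain is $\bigcup_nO_n$, and $u\in O_{s(u)}$.
\pt{2} The characteristic function of an $\alpha$-open set is $\leq_1C_\alpha$.
\pt{3} If $\sigma(u)\in S(u)$ and $S(u)$ has at most $L$ elements for all
$u\in\dom\sigma$, then $\sigma\leq_LJ_\alpha$.
\end{proposition}

The following is Wadge's lemma, adapted to lists.

\begin{lemma}\label{l:game}
$\sigma\not\leq_L\rho$ if and only if $\sigma$ escapes $L$ copies of $\rho$.
\end{lemma}
\begin{proof}
Consider the game in which the players move alternately, I building $u\in\B$
and II building $(w_1,\dots,w_L)$. Player II wins if $u\notin\dom\sigma$ or
$\sigma(u)=\widehat\rho(w_i)$ for some $i$. This game is Borel, hence
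determined. A winning strategy for II gives a reduction $F_i(u)=w_i^-$, and one
for I gives an escape.

Suppose there were both a reduction $(F_i)$ and an escape $E$. Let
$G_i=\widetilde{F_i\circ E}$. Since $G_i(w)(t)$ depends only on entries of $w$
of rank less than $t$, we can define $w=(w_1,\dots,w_L)$ by recursion so that
$w_i=G_i(w)$ for all $i$. For some $i$ we then have
$\widehat\rho(w_i)=\rho(F_i(E(w)))=\sigma(E(w))$, a contradiction.
\end{proof}

\begin{remark}\label{r:avoid}
If $\sigma\not\leq_1\rho$ and $E$ is an escape, then $g=\sigma\circ E$ is total
and itself escapes one copy of $\rho$. So $g\not\leq_1\rho$. Also, adding $1$
to all entries of $u$, we get a total function $u\mapsto g(u+1)$ which differs
from $\rho$ at every point.
\end{remark}

\subsection{A dichotomy}

The use of determinacy to study complexity on a cone is due to Muchnik,
Mezhirov, Shen and Vereshchagin \cite{mmsv}.

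\begin{theorem}\label{t:dich}
Let $\sigma$ be a Borel function and $\rho$ a semantics.
\pt{1} If $\sigma\preceq\rho$ then, on a cone,
$\Kr(x\,|\,y)\leqct K^A_\sigma(x\,|\,y)$.
\pt{2} Otherwise, on a cone, for every total nondecreasing $A$-recursive
$\varphi$ there are infinitely many $x$ with $K^A_\sigma(x)<\infty$ and
$\varphi(K^A_\sigma(x))<\Kr(x)$.
\end{theorem}
\begin{proof}
{\em 1.} Let $A$ compute the $F_i$, and add the right $i$ to the program.

\smallskip\noindent
{\em 2.} Let $A$ compute a name of every integer and, uniformly in $n\geq1$, an
escape $E_n$ from $2^n-1$ copies of $\rho$. For $|p|<n$, let $w_p$ be an
$A$-recursive sequence, obtained uniformly, with $w_p^-=U^A(p,0)$. Put
$x_n=\sigma(E_n((w_p)_{|p|<n}))$. Then
$$\Kr(x_n)\geq n,\qquad K^A_\sigma(x_n)\leqct K^A(n).$$
Take $n=\varphi(k)+k+1$. Then $K^A(n)\leqct\log k$, so for large $k$ we have
$K^A_\sigma(x_n)\leq k$ and $\varphi(K^A_\sigma(x_n))<n$. These $x_n$ have
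unbounded complexity, so infinitely many are distinct.
\end{proof}

\section{Semantics closed under composition}\label{s:main}

\subsection{Composition and recoding}

\begin{definition}
For Borel functions $\sigma,\tau$, let
\begin{align*}
(\tau*\sigma)(u,(w_n)_{n\in\N})&=\widehat\tau(w_{\sigma(u)}),\\
(\sigma\times\tau)(u,v)&=\langle\sigma(u),\tau(v)\rangle,\\
\sigma^\sharp(u,\pi)&=\pi(\sigma(u))\qquad(\pi\in\B).
\end{align*}
The product of $k$ copies of $\sigma$ is written $\sigma^k$.
\end{definition}

These are Borel functions. Using the maps $\widetilde F$ of
Notation \ref{n:pad}, we see that $\sigma\leq_L\sigma'$ and $\tau\leq_M\tau'$
imply $\tau*\sigma\leq_{LM}\tau'*\sigma'$. We also see that, for any partial
continuous maps $F_n$,
\begin{equation}\label{e:star}
\big(u\mapsto\tau(F_{\sigma(u)}(u))\big)\ \leq_1\ \tau*\sigma .
\end{equation}

\begin{definition}
A semantics $\rho$ is {\em closed} if $\rho^\sharp\leq_1\rho$ and
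$\rho*\rho\preceq\rho$.
\end{definition}

\begin{proposition}\label{p:closed}
If $\rho$ is a semantics and $\rho*\rho\preceq\rho$, then $\rho^\sharp$ is
closed and $\rho\leq_1\rho^\sharp\preceq\rho$.
\end{proposition}
\begin{proof}
Taking $\pi$ to be the identity gives $\rho\leq_1\rho^\sharp$. Composing two
recodings gives $(\rho^\sharp)^\sharp\leq_1\rho^\sharp$. Choose a name $a_k$ of
each $k$ and apply (\ref{e:star}) with $F_n(u,\pi)=a_{\pi(n)}$. This gives
$\rho^\sharp\leq_1\rho*\rho\preceq\rho$. Hence
$\rho^\sharp*\rho^\sharp\preceq\rho*\rho\preceq\rho^\sharp$.
\end{proof}

{\em In \S\S\ref{ss:advice}--\ref{ss:climb} we fix a closed semantics $\rho$
and an integer $L$ with $\rho*\rho\leq_L\rho$.}
Since $\rho^\sharp\leq_1\rho$, the relation $\sigma\leq_M\rho$ implies
$f\circ\sigma\leq_M\rho$ for every $f:\N\to\N$. So the coding of tuples never
matters. Also, (\ref{e:star}) with
$F_n(u,v)=(v,\,m\mapsto\langle n,m\rangle)$ gives
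$$\rho\times\rho\leq_1\rho^\sharp*\rho\leq_1\rho*\rho\leq_L\rho.$$

\subsection{Removing the advice}\label{ss:advice}

\begin{definition}
A Borel function $\sigma$ is {\em absorbed} if $\sigma^k\leq_1\rho$ for every
$k\geq1$.
\end{definition}

If $\sigma\leq_1\tau$ and $\tau$ is absorbed, then so is $\sigma$. In
particular, restrictions of absorbed functions to Borel sets are absorbed.

\begin{lemma}\label{l:advice}
If there is $M$ such that $\sigma^k\leq_M\rho$ for all $k$, then $\sigma$ is
absorbed.
\end{lemma}
\begin{proof}
Suppose that $\tau=\sigma^k$ is not $\leq_1\rho$, and let $E$ be an escape.
Let $p_i(n)$ be the $i$-th component of the $M$-tuple coded by $n$. Since
$p_i\circ\widehat\rho\leq_1\rho$, there is a total continuous $G_i$ with
$\widehat\rho(G_i(w))=p_i(\widehat\rho(w))$ whenever $\widehat\rho(w)$ is
defined. The value of $\tau^M$ at
$$\big(E(G_1(w_1)),\dots,E(G_M(w_M))\big)$$
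differs in its $i$-th component from $\widehat\rho(w_i)$, if the latter is
defined. So $\tau^M$ escapes $M$ copies of $\rho$. By Lemma \ref{l:game}, this
contradicts $\sigma^{kM}\leq_M\rho$.
\end{proof}

\begin{lemma}\label{l:cases}
If $\sigma$ and all the $\tau_n$, $n\in\N$, are absorbed, then so is
$\theta:u\mapsto\tau_{\sigma(u)}(u)$.
\end{lemma}
\begin{proof}
If $\tau,\tau'$ are absorbed, then $(\tau\times\tau')^k$ is a recoding of
$\tau^k\times\tau'^k\leq_1\rho\times\rho\leq_L\rho$. So $\tau\times\tau'$ is
absorbed by Lemma \ref{l:advice}. Thus every finite product of the $\tau_n$ is
$\leq_1\rho$.

Fix $k$. For $n=\langle n_1,\dots,n_k\rangle$, let $F_n$ reduce
$\tau_{n_1}\times\dots\times\tau_{n_k}$ to $\rho$. Then
$\theta^k(\vec u)=\rho(F_{\sigma^k(\vec u)}(\vec u))$ on $\dom\theta^k$, so
$$\theta^k\leq_1\rho*\sigma^k\leq_1\rho*\rho\leq_L\rho.$$
As $L$ does not depend on $k$, Lemma \ref{l:advice} applies again.
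\end{proof}

\subsection{List decoding}

\begin{lemma}\label{l:decode}
If $C_\alpha$ is not absorbed, then $\rho\preceq J_\alpha$.
\end{lemma}
\begin{proof}
{\em 1. The strategy.} An escape lets us rule out one colour for $\rho(u)$,
whatever the colouring of the integers. For a random colouring, this is
possible for only boundedly many candidate values. We shall enumerate these
candidates.

\smallskip\noindent
{\em 2. Ruling out a colour.} Let $C_\alpha^m\not\leq_1\rho$, with escape $E$.
Put $Q=\{0,1\}^m$, viewed as a set of $q=2^m$ integers. Give $\Omega=Q^\N$ the
uniform product probability. Since $\rho^\sharp\leq_1\rho$, there is a total
continuous $H$ such that $\widehat\rho(H(u,\pi))=\pi(\rho(u))$ for
$u\in\dom\rho$. Define $G:\B\times\Omega\to Q$ by
$G(u,\pi)=C_\alpha^m(E(H(u,\pi)))$. Then
\begin{equation}\label{e:colour}
G(u,\pi)\neq\pi(\rho(u))\qquad\text{for all $u\in\dom\rho$ and $\pi\in\Omega$.}
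\end{equation}
The set where a given bit of $G$ equals $1$ is $\alpha$-open, hence an
increasing union of $\mathbf{\Delta}^0_{1+\alpha}$ sets. So $G$ is the
pointwise limit of maps $G_t:\B\times\Omega\to Q$ which have
$\mathbf{\Delta}^0_{1+\alpha}$ fibres and whose bits are nondecreasing in $t$.
Let
$$O_n=\Big\{u:\exists t\ \ \Pr_\pi[G_t(u,\pi)=\pi(n)]<\frac1{2q}\Big\}.$$
This set is $\alpha$-open, by Point 3 of Prop.\ref{p:classic} applied to the
complementary event. It contains $\rho^{-1}(n)$, by (\ref{e:colour}) and
dominated convergence. By Prop.\ref{p:post}, it remains to bound, independently
of $u$, the number of $n$ with $u\in O_n$.

\smallskip\noindent
{\bf Claim.} {\em For any measurable $h:\Omega\to Q$, at most $16q^2$ integers
$n$ satisfy $\Pr[h(\pi)=\pi(n)]\leq3/(4q)$.}

\smallskip\noindent
{\em Proof of Claim.} Take $r$ such integers. Let $f_a(\pi)$ be the fraction of
them to which $\pi$ gives colour $a$. Then $f_a$ has mean $1/q$ and variance at
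most $1/(qr)$, whereas $f_{h(\pi)}(\pi)$ has mean at most $3/(4q)$. Therefore
$$\frac1{4q}\leq\mathbb{E}\Big|f_{h(\pi)}(\pi)-\frac1q\Big|
\leq\Big(\sum_{a\in Q}\operatorname{Var}f_a\Big)^{1/2}\leq\frac1{\sqrt r},$$
so $r\leq16q^2$.\hfill$\Box$ {\em (Claim)}

\smallskip\noindent
{\em 3. Counting.} Fix $u$. Let $b_t\in[0,m]$ be the expected number of bits of
$G_t(u,\pi)$ which equal $1$. By monotonicity,
$\Pr[G_s(u,\pi)\neq G_t(u,\pi)]\leq|b_t-b_s|$. Group the times $t$ according to
$\lfloor4qb_t\rfloor$, and choose one time in each of the at most $4qm+1$
groups. If $u\in O_n$ is witnessed by $t$, and $s$ is the time chosen in the
group of $t$, then
$$\Pr[G_s(u,\pi)=\pi(n)]\leq\frac1{2q}+\frac1{4q}.$$
By the Claim, $u$ lies in at most $16q^2(4qm+1)$ of the sets $O_n$.
\end{proof}

\subsection{Climbing the jumps}\label{ss:climb}

The limit step of the next proof follows Wadge's analysis of the classes
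$\mathbf{\Delta}^0_\lambda$, cf.\ \cite{dght}.

\begin{lemma}\label{l:climb}
If $J_\gamma$ and $C_\gamma$ are absorbed for all $\gamma<\beta$, then
$J_\beta$ is absorbed.
\end{lemma}
\begin{proof}
The fibres of $J_\beta^k$ are $\beta$-open, so $J_\beta^k\leq_1J_\beta$. Hence
it suffices to prove $J_\beta\leq_1\rho$. This is clear for $\beta=0$, because
$J_0$ is continuous on its domain and $\rho$ is onto.

Let $\beta>0$ and suppose $J_\beta\not\leq_1\rho$. Remark \ref{r:avoid} gives a
total $g$ with $\beta$-open fibres such that $g\not\leq_1\rho$. Call a Borel
set $B$ {\em good} if $g\rs B$ is absorbed. We get a contradiction by showing
that $\B$ is good. For $\gamma<\beta$ we have the following rules.
\begin{enumerate}
\item[i.] Borel sets on which $g$ is constant are good. So are Borel subsets of
good sets.
\item[ii.] A countable union of good $\gamma$-open sets is good.
\item[iii.] If $O$ is $\gamma$-open and $B\cap O$, $B\setminus O$ are good,
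then $B$ is good.
\end{enumerate}
Rule i is clear. Rules ii and iii follow from Lemma \ref{l:cases}, taking for
$\sigma$ a selector or the characteristic function of $O$
(cf.\ Prop.\ref{p:post}).

\smallskip\noindent
{\em Case $\beta=\gamma+1$.} Take the sets $O_\xi$ of Point 4 of
Prop.\ref{p:classic}. If all $O_\eta$ with $\eta<\xi$ are good, their union is
good by ii, and then $O_\xi$ is good by i and iii. So all $O_\xi$ are good, and
$\B$ is good by ii.

\smallskip\noindent
{\em Case $\beta$ limit.} Write $\B=\bigcup_jB_j$, where $g$ is constant on
$B_j$ and $B_j$ is $\gamma_j$-open with $\gamma_j<\beta$. Let ${\cal T}_j$ be a
Polish topology of $\gamma_j$-open sets which refines the usual one and
contains $B_j$. Let $d_j$ be a complete metric for ${\cal T}_j$. For each $k$,
cover $\B$ by countably many $\max(\gamma_0,\dots,\gamma_k)$-open sets of
diameter at most $2^{-k}$ for each of $d_0,\dots,d_k$.

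Suppose that $\B$ is not good. Using rule ii, we can choose one set from each
cover so that the intersection $D_k$ of the sets chosen from covers
$0,\dots,k$ is never good. In particular $D_k\neq\emptyset$. For each $j$, the
sets $D_k$ shrink to a point in ${\cal T}_j$: every neighbourhood of this point
contains almost all of them. Since every ${\cal T}_j$ refines the usual
topology, this point $z$ does not depend on $j$. Choose $j$ with $z\in B_j$.
Then $D_k\subseteq B_j$ for large $k$, so $D_k$ is good by rule i. This is a
contradiction.
\end{proof}

\subsection{The characterization theorem}

\begin{theorem}[Characterization of the jumps]\label{t:main}
For any semantics $\rho$, the following conditions are equivalent.
\begin{enumerate}
\item[i.] There is a countable ordinal $\alpha$ such that, on a cone,
$$\Kr(x\,|\,y)\eqct\Kj(x\,|\,y).$$
\item[ii.] On a cone, information is symmetric:
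$$\Kr(x)+\Kr(y\,|\,x)=\Kr(y)+\Kr(x\,|\,y)+O\big(\log(2+\Kr(x)+\Kr(y))\big).$$
\item[iii.] On a cone, $\Kr(y)\leqct2\Kr(x)+\Kr(y\,|\,x)$.
\item[iv.] Cofinally, $\Kr$ is finite and there is a total $A$-recursive
$\varphi$ such that, for all $x,y$,
$$\Kr(y)\leq\varphi\big(\Kr(x)+\Kr(y\,|\,x)\big).$$
\end{enumerate}
\end{theorem}
\begin{proof}
Condition i implies ii by the relativized Kolmogorov--Levin theorem \cite{zl},
and implies iii by concatenation of programs. Clearly iii implies iv.

Assume ii. With $s=\Kr(x)+\Kr(y\,|\,x)$ and $t=\Kr(y)$, we get
$t\leq s+O(\log(2+s+t))$. Hence $t\leqct3s$, and iv holds.

Assume iv, where we may take $\varphi$ nondecreasing. Suppose that a program of
length $k$ prints a $(\rho*\rho)$-name $(u,(w_n))$ of $y$. Let $x=\rho(u)$.
From this program we can print $u$, and, given $x$, we can print $w_x^-$. So
$\Kr(x)$ and $\Kr(y\,|\,x)$ are at most $k+c$ for a constant $c$. Thus,
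cofinally,
$$\Kr(y)\leq\varphi\big(2K^A_{\rho*\rho}(y)+2c\big).$$
By Thm.\ref{t:dich}, $\rho*\rho\preceq\rho$. By Prop.\ref{p:closed}, we may
replace $\rho$ by $\rho^\sharp$ and suppose that it is closed.

The countably many fibres of $\rho$ are all $\beta$-open for some $\beta$, and
then $\rho\leq_1J_\beta$. Let $\alpha$ be least such that
$\rho\preceq J_\alpha$. By Lemma \ref{l:decode}, $C_\gamma$ is absorbed for
every $\gamma<\alpha$. By Lemma \ref{l:climb} and induction, $J_\beta$ is
absorbed for every $\beta\leq\alpha$. Therefore
$J_\alpha\leq_1\rho\preceq J_\alpha$. Thm.\ref{t:dich} and (\ref{e:hier}) now
give i.
\end{proof}

\begin{remark}
The negation of iv is a statement on a cone. So any Borel semantics whose
complexity is not that of a jump violates the triangle inequality by more than
any recursive amount, for all sufficiently large oracles.
\end{remark}

\section{$Max$ and $Min$ as a basis}\label{s:basis}

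\subsection{Bounded values}

\begin{definition}
Let $\rho^b(N,u)=\rho(u)$ if $\rho(u)\leq N$; it is undefined otherwise.
\end{definition}

\begin{lemma}\label{l:bounded}
If $\rho^b\preceq J_\alpha$ then, on a cone, $\Kj\leqct\Kr+\varphi$ for every
$A$-recursive order function $\varphi$.
\end{lemma}
\begin{proof}
By Thm.\ref{t:dich}, on a cone we have
$\Kj(x\,|\,N)\leqct K^A_{\rho^b}(x\,|\,N)\leqct\Kr(x)$ for $x\leq N$. Take for
$N$ the least integer with $\varphi(N)>\varphi(x)$. It is computable from
$\varphi(x)$, which we prefix to the program in unary.
\end{proof}

\subsection{The basis theorem}

\begin{theorem}[Basis theorem]\label{t:basis}
Let $\rho$ be a semantics and $\alpha$ a countable ordinal. Exactly one of the
following holds.
\begin{enumerate}
\item[i.] On a cone, $\Kj\leqct\Kr+\varphi$ for every $A$-recursive order
function $\varphi$.
\item[ii.] There are a strictly increasing $f:\N\to\N$ and
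$\bullet\in\{\max,\min\}$ such that, on a cone, as $x\to\infty$,
$$\Kr(f(x))\leq\Kj_\bullet(x)+O(\log\log x).$$
\end{enumerate}
\end{theorem}
\begin{proof}
{\em 1. Chains.} For a sequence $v=(v_0,\dots,v_L)$ of distinct integers, let
$D_v(w)=v_i$ where $i=\min(L,|S_\alpha(w)|)$. The sets
$D_v^{-1}\{v_i,\dots,v_L\}$ are $\alpha$-open. Conversely, if
$P_0=\B,P_1,\dots,P_L$ are $\alpha$-open, then
\begin{equation}\label{e:chain}
\big(u\mapsto v_{\max\{i\,:\,u\in P_i\}}\big)\leq_1D_v
\end{equation}
by Prop.\ref{p:post}. In particular, $D_{v'}\leq_1D_v$ for every nonempty
subsequence $v'$ of $v$. Put $I_k=[2^k-1,2^{k+1}-2]$; this interval has $2^k$
elements.

\smallskip\noindent
{\em 2. If $D_v\leq_1\rho$ for arbitrarily long $v$, then ii holds.}
By the Erd\H{o}s--Szekeres theorem, we may take these $v$ all increasing or all
decreasing. By discarding small entries, we may take them above any given
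bound. So there are sets $V_0<V_1<\cdots$ with $|V_k|=2^k$ whose enumerations
$v^k$, in this common direction, satisfy $D_{v^k}\leq_1\rho$. Let $f$ enumerate
$\bigcup_kV_k$ in increasing order. It maps $I_k$ onto $V_k$.

In the increasing case, let $P_i$, for $i\geq1$, be the set of $w$ such that
$S_\alpha(w)$ has an element $\geq\min I_k+i$. By (\ref{e:chain}), the
restriction of $f\circ\Max_\alpha$ to names of elements of $I_k$ is
$\leq_1D_{v^k}\leq_1\rho$. In the decreasing case, ask for an element
$\leq\max I_k-i$, and get the same conclusion for $\Min_\alpha$. Let $A$
compute all these reductions uniformly. Since $k$ takes $O(\log\log x)$ bits to
describe when $x\in I_k$, we obtain ii.

\smallskip\noindent
{\em 3. Otherwise i holds.} Fix $L\geq1$ such that $D_v\not\leq_1\rho$ for all
$v$ of length $L+1$. For each such $v$, Remark \ref{r:avoid} gives a total
$g_v$ with values in $v$ which differs from $\rho$ everywhere, and for which
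the sets $P_{v,i}=g_v^{-1}\{v_i,\dots,v_L\}$ are $\alpha$-open. Take closures
in a Polish topology of $\alpha$-open sets containing all the $P_{v,i}$. For
nonempty sequences of distinct integers, define
$$X_{(n)}=\rho^{-1}(n),\qquad X_{(n,s)}=\rho^{-1}(n)\cap\overline{X_s}.$$

We claim that $X_v=\emptyset$ when $v$ has length $L+1$. If not, $P_{v,0}=\B$
meets $X_v$. Suppose that $u\in P_{v,i}\cap X_{(v_i,\dots,v_L)}$. Then
$g_v(u)\neq\rho(u)=v_i$, so $i<L$ and $u\in P_{v,i+1}$. This open set therefore
meets $X_{(v_{i+1},\dots,v_L)}$. Repeating the argument, we reach $i=L$, which
is impossible.

For $F\subseteq[0,N]$ with $|F|\leq L$, let $O_{N,F}$ be the complement of the
union of the sets $\overline{X_s}$, where $s$ ranges over the sequences of
$L+1-|F|$ distinct elements of $[0,N]\setminus F$. This union is finite, so
$O_{N,F}$ is $\alpha$-open. By the claim, $O_{N,\emptyset}=\B$. Moreover,
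\begin{equation}\label{e:grow}
u\in O_{N,F},\ \ \rho(u)=n\in[0,N]\setminus F
\quad\Longrightarrow\quad|F|<L,\ \ u\in O_{N,F\cup\{n\}}.
\end{equation}
Indeed, if $|F|=L$, then $s=(n)$ excludes $u$ from $O_{N,F}$. And if
$u\in\overline{X_s}$ for some $s$ of length $L-|F|$ in
$[0,N]\setminus(F\cup\{n\})$, then $u\in X_{(n,s)}$, which again excludes $u$
from $O_{N,F}$.

For a suitable $Z$, the following procedure is recursive in
$(u\oplus Z)^{(\alpha)}$, uniformly in $(N,u)$. Start with $F=\emptyset$. While
$|F|<L$, search for $n\in[0,N]\setminus F$ with $u\in O_{N,F\cup\{n\}}$, and
add the first one found to $F$. At most $L$ integers are enumerated. By
(\ref{e:grow}), they include $\rho(u)$ if $\rho(u)\leq N$. So
$\rho^b\leq_LJ_\alpha$, and Lemma \ref{l:bounded} gives i.

\smallskip\noindent
{\em 4. The cases are exclusive.} Suppose both hold, and let $A$ lie in both
cones and compute $f$. Choose an $A$-recursive order function $\varphi$ with
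$\varphi(f(x))=O(\log k)$ for $x\in I_k$. Then
$$\Kj(x)\leq\Kj_\bullet(x)+O(\log k)\qquad(x\in I_k).$$
By counting, some $x\in I_k$ satisfies $\Kj(x)\geq k$. Given $k$, the oracle
$A^{(\alpha)}$ approximates the least such $x$ from below and the largest from
above. So one of these has $\Kj_\bullet(x)=O(\log k)$, a contradiction.
\end{proof}

\section{Integers as isomorphism types}\label{s:struct}

\subsection{Structural semantics}

Fix a countable relational language. Atomic diagrams identify the structures
with universe $\N$ with the points of $2^\N$.

\begin{definition}
{\bf 1.} A semantics $\rho$ is {\em structural} if there are pairwise
non-isomorphic structures $M_0,M_1,\dots$ such that the names of $n$ are the
copies of $M_n$. For infinite $Y=\{y_0<y_1<\cdots\}$, we denote by $\rho_Y$ the
semantics given by $M_{y_0},M_{y_1},\dots$
\pt{2} A semantics is {\em conservative} if, on a cone, $\Kr\circ f\leqct\Kr$
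for every total nondecreasing $A$-recursive $f$.
\end{definition}

Isomorphism classes are Borel by Scott's theorem, so any sequence of pairwise
non-isomorphic structures gives a semantics. For instance, the cardinal
semantics corresponds to infinite sets with a distinguished subset of size
$n$. The semantics $J_\alpha$, $\Max_\alpha$ and $\Min_\alpha$ are all
conservative.

\begin{definition}
A Borel set $B\subseteq2^\N$ is {\em large at $n$} if the set of permutations
of $\N$ which carry $M_n$ into $B$ is non-meagre. We write
$m\sqsubseteq_\alpha n$ if every $\alpha$-open set which is large at $m$ is
large at $n$. The associated equivalence relation is $\equiv_\alpha$.
\end{definition}

Largeness at $n$ depends only on which names of $n$ the set contains, and
requires at least one. A countable union is large at $n$ if and only if one of
its terms is. By Vaught's theorem \cite{vaught}, every $\alpha$-open $B$ has an
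$\alpha$-open transform $B^\Delta$ which contains all names of $n$ if $B$ is
large at $n$, and none otherwise.

The next lemma is a boldface version, for sequences, of Ash and Knight's
theorem on pairs of structures \cite{ak}.

\begin{lemma}\label{l:ak}
Let $\rho$ be structural. Suppose that $\alpha=0$, or that $\alpha=\gamma+1$
and all integers are $\equiv_\gamma$-equivalent.
\pt{1} $J_\alpha\leq_1\rho$.
\pt{2} If $n\sqsubseteq_\alpha n+1$ for all $n$, then $\Max_\alpha\leq_1\rho$.
\pt{3} If $n+1\sqsubseteq_\alpha n$ for all $n$, then $\Min_\alpha\leq_1\rho$.
\end{lemma}
\begin{proof}
{\bf Claim.} {\em If $\alpha=\gamma+1$, every countable cover of $2^\N$ by
$\alpha$-open sets has a member which is large at all $n$.}

\smallskip\noindent
Apply Point 4 of Prop.\ref{p:classic} to a selector of the cover. Let $\xi$ be
least such that $O_\xi$ is large at some $n$. Being $\gamma$-open, $O_\xi$ is
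large at all $n$. Hence so is $O_\xi\setminus\bigcup_{\eta<\xi}O_\eta$, and
this set lies in one member of the cover. This proves the Claim.

If the conclusion of Point 1, 2 or 3 fails, Remark \ref{r:avoid} gives a total
$g:2^\N\to\N$ which never takes the value $n$ on a name of $n$. In the three
cases respectively, the sets $\{g=i\}$, $\{g\geq i\}$, $\{g\leq i\}$ are
$\alpha$-open.

\smallskip\noindent
{\em 1.} The case $\alpha=0$ is trivial. Otherwise, by the Claim, some
$\{g=i\}$ is large at $i$, which is impossible.

\smallskip\noindent
{\em 2.} Take a Polish topology of $\alpha$-open sets containing all
$\{g\geq i\}$, and a complete metric for it. We build open sets
$B_i\subseteq\{g\geq i\}$ with $B_i$ large at $i$, starting from $B_0=2^\N$.
The set $B_i\cap\{g\geq i+1\}$ contains the same names of $i$ as $B_i$. So it
is large at $i$, hence at $i+1$. It is a countable union of open sets of
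diameter at most $2^{-i}$ whose closures it contains. Let $B_{i+1}$ be one of
them which is large at $i+1$. By completeness, the $B_i$ have a common point,
and $g$ has no finite value there.

\smallskip\noindent
{\em 3.} Some $\{g\leq i\}$ is large at all $n$. This follows from the Claim,
or from compactness if $\alpha=0$. Now, if $\{g\leq i\}$ is large at $i$, then
so is $\{g\leq i-1\}$. Hence $i>0$ and $\{g\leq i-1\}$ is large at $i-1$. This
descent cannot go on forever.
\end{proof}

\subsection{The completeness theorem}

The Ramsey step below is modelled on the classification of minimal infinite
topological spaces by Ginsburg and Sands \cite{gs}.

\begin{theorem}[Completeness of the $Min/Max$ hierarchy]\label{t:struct}
Let $\rho$ be a conservative structural semantics. There is a countable ordinal
$\alpha$, either $0$ or a successor, such that one of the following holds on a
cone.
\begin{enumerate}
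\item[i.] $\Kr\eqct\Kmax$.
\item[ii.] $\Kr\eqct\Kmin$.
\item[iii.] $\Kr\leqct\Kj\leqct\Kr+\varphi$ for every $A$-recursive order
function $\varphi$.
\end{enumerate}
\end{theorem}
\begin{proof}
{\em 1. Passing to subsequences.} Let $f:\N\to\N$ be nondecreasing. We have
$K^A_{f\circ\rho}(z)=\min\{\Kr(x):f(x)=z\}$, so $\Kr\leqct K^A_{f\circ\rho}$ on
a cone. By Thm.\ref{t:dich},
\begin{equation}\label{e:mono}
f\circ\rho\preceq\rho.
\end{equation}
Apply this to $i\mapsto y_i$ and to $z\mapsto\min\{i:z\leq y_i\}$. We get
$\rho\preceq\rho_Y\preceq\rho$ for every infinite $Y$.

Let $\alpha$ be least such that $\equiv_\alpha$ has infinitely many classes. It
exists because the fibres of $\rho$ are Borel. Let $Y$ be an infinite set of
pairwise $\equiv_\alpha$-inequivalent integers.

\smallskip\noindent
{\em 2. $\alpha$ is not a limit.} Suppose it is. Choose sets $V_0<V_1<\cdots$
in $Y$ with $|V_k|=k+1$. An $\alpha$-open set is a countable union of sets of
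lower level. So there is $\gamma_k<\alpha$ such that the elements of $V_k$ are
pairwise $\equiv_{\gamma_k}$-inequivalent. Boolean combinations of Vaught
transforms then separate their names, whence
\begin{equation}\label{e:low}
\rho\rs\rho^{-1}(V_k)\leq_1J_{\gamma_k+1}.
\end{equation}
By minimality of $\alpha$, the relation $\equiv_{\gamma_k+1}$ has an infinite
class. Choose $W_0<W_1<\cdots$ with $|W_k|=k+1$ and $W_k$ inside such a class.
By Point 1 of Lemma \ref{l:ak} applied to that class, every total $W_k$-valued
function with $(\gamma_k+2)$-open fibres is $\leq_1\rho$.

Let $f$ be nondecreasing and map each $W_k$ onto $V_k$. By (\ref{e:mono}),
$f\circ\rho\leq_L\rho$ for some $L$. Put $\gamma=\gamma_L$. Let
$g(w_1,\dots,w_L)$ be the least element of $V_L$ which differs from all
$\widehat{J_{\gamma+1}}(w_i)$. The fibres of $g$ are Boolean combinations of
$(\gamma+1)$-open sets, hence $(\gamma+2)$-open. So
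$g\leq_1f\circ\rho\leq_L\rho$. As $g$ has values in $V_L$, (\ref{e:low}) gives
$g\leq_LJ_{\gamma+1}$. But $g$ escapes $L$ copies of $J_{\gamma+1}$,
contradicting Lemma \ref{l:game}.

\smallskip\noindent
{\em 3. The three cases.} If $\alpha=\gamma+1$, shrink $Y$ so that it lies in
one of the finitely many $\equiv_\gamma$-classes. By Ramsey's theorem, shrink
it further so that, for $\sqsubseteq_\alpha$, it is an increasing chain, a
decreasing chain or an antichain. By step 1 we may replace $\rho$ by $\rho_Y$
and suppose $Y=\N$. Lemma \ref{l:ak} now applies.

For an increasing chain, $\Max_\alpha\leq_1\rho$. Let $B_0=2^\N$ and, for
$i\geq1$, let $B_i$ be an $\alpha$-open set which is large at $i$ but not at
$i-1$. Then $B_i$ is large exactly at the integers $n\geq i$. So
$\rho(u)=\max\{i:u\in B_i^\Delta\}$ on $\dom\rho$, and
$\rho\leq_1\Max_\alpha$. This gives i.

For a decreasing chain, $\Min_\alpha\leq_1\rho$. Let $B_i$ be $\alpha$-open and
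large at $i$ but not at $i+1$. Then $\rho(u)=\min\{i:u\in B_i^\Delta\}$ on
$\dom\rho$, so $\rho\leq_1\Min_\alpha$. This gives ii.

For an antichain, $J_\alpha\leq_1\rho$, so $\Kr\leqct\Kj$. For $i\neq j$, let
$B_{ij}$ be $\alpha$-open and large at $i$ but not at $j$. If $\rho(u)\leq N$,
then $\rho(u)$ is the only $i\leq N$ such that $u\in B_{ij}^\Delta$ for all
$j\leq N$ with $j\neq i$. Hence $\rho^b\leq_1J_\alpha$, and
Lemma \ref{l:bounded} gives iii.
\end{proof}

\begin{remark}
{\bf 1.} Conservativity is used only in steps 1 and 2. So, for any structural
semantics such that $\equiv_k$ has infinitely many classes for some finite $k$,
the conclusion holds for $\rho_Y$ with a suitable infinite $Y$.
\pt{2} The term $\varphi$ in iii cannot be dropped. Let $M_n$ have disjoint
unary predicates $R_i$, $i\in\N$, with $R_n$ empty, all other $R_i$ infinite,
and infinitely many points in no $R_i$. Printing a copy of $M_n$ amounts to
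enumerating $\N\setminus\{n\}$.

This semantics $\rho$ is conservative, since a nondecreasing map has finite
range or finite fibres. Given $N\geq n$, we find $n$ by waiting until only one
integer $\leq N$ is missing. So $\rho^b\leq_1J_0$, and iii holds with
$\alpha=0$.

However, $\rho$ escapes any number $L$ of copies of $J_0$. Keep a candidate and
gradually enumerate all other integers. When one of the copies outputs the
candidate, choose a new one, larger than everything enumerated or output so
far. This happens at most $L$ times. By Thm.\ref{t:dich}, $K^A\supct\Kr$ on a
cone.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ak} C.J. Ash and J.F. Knight. Pairs of recursive structures.
{\em Ann. Pure Appl. Logic} 46, 1990.
\bibitem{bfnp} V. Becher, S. Figueira, A. Nies and S. Picchi. Program size
complexity for possibly infinite computations. {\em Notre Dame J. Formal Logic}
46, 2005.
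\bibitem{bggo} R. Beigel, W. Gasarch, J. Gill and J. Owings. Terse, superterse,
and verbose sets. {\em Inform. and Comput.} 103, 1993.
\bibitem{dght} A. Day, N. Greenberg, M. Harrison-Trainor and D. Turetsky.
Iterated priority arguments in descriptive set theory. arXiv:2211.07958.
\bibitem{source} M. Ferbus-Zanda and S. Grigorieff. Refinment of the ``up to a
constant'' ordering using contructive co-immunity and alike. Application to the
Min/Max hierarchy of Kolmogorov complexities. arXiv:0801.0350.
\bibitem{poset} M. Ferbus-Zanda and S. Grigorieff. Kolmogorov complexities
$K_{\max}$, $K_{\min}$ on computable partially ordered sets. arXiv:0801.0351.
\bibitem{rep} M. Ferbus-Zanda and S. Grigorieff. Kolmogorov complexity and set
theoretical representations of integers, I. arXiv:0801.0353.
\bibitem{gs} J. Ginsburg and B. Sands. Minimal infinite topological spaces.
{\em Amer. Math. Monthly} 86, 1979.
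\bibitem{gl} O. Goldreich and L.A. Levin. A hard-core predicate for all one-way
functions. {\em Proc. 21st STOC}, 1989.
\bibitem{kechris} A.S. Kechris. {\em Classical Descriptive Set Theory}.
Springer, 1995.
\bibitem{km} T. Kihara and A. Montalb\'an. The uniform Martin's conjecture for
many-one degrees. arXiv:1608.05065.
\bibitem{martin} D.A. Martin. Borel determinacy. {\em Ann. of Math.} 102, 1975.
\bibitem{mmsv} An.A. Muchnik, I. Mezhirov, A. Shen and N. Vereshchagin. Game
interpretation of Kolmogorov complexity. arXiv:1003.4712.
\bibitem{shen} A. Shen. Around Kolmogorov complexity: basic notions and
results. arXiv:1504.04955.
\bibitem{ss} T.A. Slaman and J.R. Steel. Definable functions on degrees.
{\em Cabal Seminar 81--85}, Lecture Notes in Math. 1333, 1988.
\bibitem{steel} J.R. Steel. A classification of jump operators.
{\em J. Symbolic Logic} 47, 1982.
\bibitem{tav} A. Taveneaux. Towards an axiomatic system for Kolmogorov
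complexity. arXiv:1102.0686.
\bibitem{vaught} R. Vaught. Invariant sets in topology and logic.
{\em Fund. Math.} 82, 1974.
\bibitem{westrick} L. Westrick. A note on the diamond operator.
arXiv:2001.09372.
\bibitem{ziegler} M. Ziegler. Real computation with least discrete advice: a
complexity theory of nonuniform computability. arXiv:0811.3782.
\bibitem{zl} A.K. Zvonkin and L.A. Levin. The complexity of finite objects and
the development of the concepts of information and randomness by means of the
theory of algorithms. {\em Russian Math. Surveys} 25, 1970.
\end{thebibliography}
\end{document}
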